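# Persistence analysis of spanning trees in switching networks: A Ramsey-theoretic approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence-based analyses of consensus often require a fixed spanning tree whose edges are all excited in every time window of a given length. A switching network is usually only known to be jointly connected, and van der Waerden's theorem has been used to bridge the two assumptions. We ask how long a window is really needed. Consider undirected networks that are jointly connected over every unit interval. Let $T^*$ be the worst-case window needed for some spanning tree to remain persistently exciting for $k\ge4$ window lengths. For every fixed underlying graph with $n$ nodes and $m$ edges, we prove that $T^*=(1-o(1))k^{m-n+1}$ as $k\to\infty$. For fixed $k$ and graphs with $\tau$ spanning trees, where $\tau^{1/n}\to\infty$, we prove that $T^*=\tau^{\gamma+o(1)}$ with an explicit exponent $\gamma$ depending on $k$. Finally, we determine $\ln T^*$ up to an absolute constant factor for all connected graphs and all $k\ge4$. On the complete graph, four windows of persistence already require $T^*=n^{(2+o(1))n}$.

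## 1. Introduction

A convoy of vehicles or a team of mobile sensors can remain connected at all times even though none of its links lasts. Two kinds of assumption are used to prove consensus in such groups. *Joint connectivity* asks that the links seen over each time interval of a fixed length form a connected graph, which may change from one interval to the next. It goes back, in this literature, to Jadbabaie et al. (2003) and Ren and Beard (2005). *Persistence of a spanning tree* asks that the same tree be seen in every interval. Chowdhury and Sukumar (2014) and Chowdhury et al. (2016) used it to obtain explicit convergence rates. A related distinction appears in distributed computing, where Kuhn et al. (2010) study networks that keep a connected spanning subgraph for several rounds.

Arun Kumar et al. (2017) analysed event-triggered consensus under the second assumption. To extend their bounds to the first, they colour each time interval by a spanning tree that it contains. Van der Waerden's theorem then gives $k$ equally spaced intervals of one colour, and the spacing determines the persistence window. This raises a question that, to our knowledge, has not been studied: *how long must the window be before joint connectivity forces some spanning tree to persist for $k$ windows?*

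Known Ramsey theorems give partial answers. Van der Waerden numbers grow at least exponentially in $k$ (Berlekamp, 1968), and superexponentially by a recent preprint (OpenAI, 2026). Equal spacing is unnecessary, however. The lemma of Brown (1971) gives each switching signal a window that works for every $k$, but with no bound that is uniform over signals. Rödl and Sales (2021) determined the order of growth in $k$ of van der Waerden numbers for approximate progressions. For a fixed graph with $\tau$ spanning trees, their theorem gives a window of order $k^{\tau-1}$. This is the best bound we know how to extract from earlier work, and on the complete graph its exponent is $n^{n-2}-1$.

We show that the true exponent is the number $m-n+1$ of cycle edges, and that the leading constant is one. In the opposite regime, where $k\ge4$ is fixed and $\tau^{1/n}\to\infty$, we find the exact exponent of $\tau$. A third theorem gives the logarithm of the window, up to absolute constants, for all graphs and all $k\ge4$. The lower bounds use networks that are connected at every instant and have unit dwell time.

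Several ingredients are borrowed. The short upper bound in Theorem 1 is the induction of Brown and of Rödl and Sales, applied to edges instead of colours. The node ordering and its forest property are due to Nagamochi and Ibaraki (1992). The Cantor sets and the gap-splitting argument in Theorem 2 come from the theory of porous sets; see Salli (1991) and Fraser et al. (2019, 2021). The averaging over scales in Theorem 3 is in the spirit of mean porosity (Koskela and Rohde, 1997). We prove everything that the three theorems need.

Section 2 collects notation and a bound on forests, and Section 3 defines the optimal window. Section 4 constructs the switching signals for the lower bounds. The main theorems and their consequences for consensus are in Section 5. Section 6 gives examples and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notions of graph theory

The underlying graph $\mathcal G=(V,E)$ is simple, undirected and connected. It has $n\ge2$ nodes, $m$ edges, maximum degree $\Delta$ and $\tau$ spanning trees. Each spanning tree leaves out $r=m-n+1$ *cycle edges*.

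We fix any *maximum adjacency ordering* $v_1,\dots,v_n$. This means that $v_1$ is arbitrary and each later $v_i$ has, among the nodes not yet listed, the most neighbours in $\{v_1,\dots,v_{i-1}\}$. Let $q_i\ge1$ be this number of neighbours. The corresponding edges are the *back edges* of $v_i$. We label them $1,\dots,q_i$ in the order of their other endpoints, and write $\lambda(e)$ for the label of $e$. Sums and products over $i$ run from $2$ to $n$.

Choosing one back edge at each of $v_2,\dots,v_n$ always gives a spanning tree. Hence
$$\sum_i(q_i-1)=r,\qquad \prod_i q_i\le\tau. \tag{1}$$
For $E'\subseteq E$ and $h>0$, define
$$Z_h(E')=\sum_{\text{forests }F\subseteq E'}h^{-|F|}.$$

**Lemma 1.** *For all $\varepsilon,h>0$,*
$$\ln\tau\le(1+\varepsilon)\sum_i\ln q_i+n\left(1+\frac1\varepsilon\right), \tag{2}$$
$$Z_h(E)\le\left(1+\frac1h\right)^{n-1}\prod_i\left(1+\frac{q_i-1}{h}\right)^2. \tag{3}$$

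**Proof.** Let $n_j$ be the number of indices $i$ with $q_i\ge j$. Suppose that $v_av_b$, with $a<b$, has label at least $j$. Then $v_b$ has at least $j$ neighbours among $v_1,\dots,v_a$, so the ordering rule gives $q_i\ge j$ for $a<i\le b$.

Cut the list of nodes just before each $v_i$, $i\ge2$, with $q_i<j$. This produces $n-n_j$ segments, and every edge of label at least $j$ lies within a segment. A forest therefore has at most $n_j$ such edges.

Let $f$ be nondecreasing with $f(1)=1$. Multiplying the last bound by $\ln f(j)-\ln f(j-1)$ and summing over $j\ge2$ gives $\prod_{e\in F}f(\lambda(e))\le\prod_i f(q_i)$ for every forest $F$. Consequently
$$Z_h(E')\le\prod_i f(q_i)\sum_{F\subseteq E'}\prod_{e\in F}\frac1{hf(\lambda(e))}\le\prod_i f(q_i)\,\exp\left(\sum_{e\in E'}\frac1{hf(\lambda(e))}\right).$$

For (2), take $E'=E$, $h=1$ and $f(j)=j^{1+\varepsilon}$, and use $\sum_{j\ge1}j^{-1-\varepsilon}\le1+1/\varepsilon$.

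For (3), let $E'$ consist of the edges of label at least two, and take $f(j)=1+(j-1)/h$. Since $\sum_{j=2}^q(h+j-1)^{-1}\le\ln f(q)$, we get $Z_h(E')\le\prod_i f(q_i)^2$. Each of the remaining $n-1$ edges multiplies $Z_h$ by at most $1+1/h$. ∎

### 2.2 Persistence of excitation

A *schedule* assigns to each edge a bounded, piecewise continuous weight $w_e:[0,\infty)\to[0,\infty)$. Fix an excitation level $\mu>0$. The set of edges excited during an interval $J$ is
$$E_J=\left\{e\in E:\int_Jw_e(t)\,dt\ge\mu\right\}.$$
If $J'\subseteq J$, then $E_{J'}\subseteq E_J$.

**Definition 1.** An edge set $F$ is *persistently exciting (PE) with window $T$ on an interval $I$* if $F\subseteq E_J$ for every interval $J\subseteq I$ of length $T$. If also $|I|=kT$, we say that $F$ is *$(k,T)$-PE* on $I$.

For $I=[0,\infty)$ this is the usual PE condition on the diagonal matrix with entries $w_e^{1/2}$, $e\in F$. The upper PE inequality holds automatically because the weights are bounded.

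### 2.3 Other conventions

Throughout, $k\ge4$ is an integer. From now on we put
$$h=\frac{k}{\ln k},\qquad \theta=\frac{k-3}{k-2},\qquad \gamma=1+\frac{\ln2}{\ln(1/\theta)}.$$
Thus $h>1$ and $1/2\le\theta<1$. For $k=4$ we have $\gamma=2$.

A *block of length $P$* is an interval $[jP,(j+1)P)$ with $j\in\mathbb Z$. A *slot* is a block of length one. Endpoints are ignored when one interval is said to contain another. We use two elementary facts.

**(F1)** If $D\le P$, every interval of length $2D$ contains an interval of length $D$ lying in a single block of length $P$.

**(F2)** Suppose that intervals of length at least $T$ recur along the line, with gaps of at most $(k-2)T$. Then every interval $I$ of length $kT$ contains a piece of length $T$ of one of them. Indeed, one of them meets the closed middle part of $I$ of length $(k-2)T$.

## 3. Network Models

Consider single integrators with the control gain absorbed into the weights,
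$$\dot x=-\mathcal L(t)\hat x. \tag{4}$$
Here $\mathcal L(t)$ is the weighted Laplacian of the schedule and $\hat x$ holds the most recently broadcast states. Under continuous communication, $\hat x=x$.

Suppose that a spanning tree is PE on $[0,\infty)$ with window $T$ and with lower and upper constants $\mu_1\le\mu_2$. For $\hat x=x$, Chowdhury et al. (2016, Theorem 5) guarantee the convergence rate
$$\alpha=\frac1{2T}\ln\left[1-\frac{2\lambda_{\min}\mu_1}{(1+\sqrt{n-1}\,\lambda_{\max}\mu_2)^2}\right]^{-1},$$
where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the edge Laplacian of the tree. The event-triggered bounds of Arun Kumar et al. (2017) are built on this rate. The fraction inside the brackets is at most $1/2$, so
$$\alpha\le\frac{\ln2}{2T}. \tag{5}$$
Thus the window limits what this analysis can certify, whatever the gain.

**Definition 2.** A schedule is *jointly connected* if $(V,E_J)$ is connected whenever $|J|\ge1$.

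After rescaling time, this covers switching graphs with a dwell time, positive weights bounded away from zero, and connected unions over contiguous intervals of bounded length.

**Definition 3.** The *optimal persistence window* $T^*(\mathcal G,k)$ is the infimum of the numbers $A\ge1$ with the following property: every jointly connected schedule on $\mathcal G$ has a spanning tree that is $(k,T)$-PE on some interval, for some $T\in[1,A]$.

**Note.** Scaling the weights shows that $T^*$ does not depend on $\mu$. The restriction $T\ge1$ excludes the trivial persistence seen between two consecutive switches.

## 4. Evasive Switching

A *$q$-colouring* is a map $\chi:\mathbb R\to\{1,\dots,q\}$ that is constant on slots. A *hole* of a colour is an interval on which that colour is not used.

**Definition 4.** Let $A$ be a positive integer. A colouring is *$A$-evasive* if, for every $T\in[1,A)$, every interval of length $kT$ contains a hole of length $T$ of each colour.

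Every colouring is $1$-evasive. The next lemma lets each agent obstruct persistence over its own range of time scales.

**Lemma 2.** *If there is an $A_i$-evasive $q_i$-colouring $\chi_i$ for each $i=2,\dots,n$, then $T^*(\mathcal G,k)\ge\prod_iA_i$.*

**Proof.** Set $P_2=1$ and $P_{i+1}=P_iA_i$. At time $t$, node $v_i$ selects its back edge of label $\chi_i(t/P_i)$. Give the selected edges weight $2\mu$ and all other edges weight zero. The selected edges form a spanning tree that is constant on each slot. Every unit interval contains half of a slot, so this schedule is jointly connected.

Let $1\le T<P_{n+1}$, and suppose that a forest $F$ is $(k,T)$-PE on $I$. Choose $i$ with $P_i\le T<P_{i+1}$. We count the edges of $F$.

- By evasiveness, each back edge of $v_i$ has weight zero throughout some window of length $T$ in $I$. None of them belongs to $F$.
- For $j>i$, the selection of $v_j$ is constant on blocks of length $P_j>T$. By (F1) it is constant on some window of length $T$ in $I$. So $F$ has at most one back edge of $v_j$.
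- The remaining edges of $F$ form a forest on $v_1,\dots,v_{i-1}$, so there are at most $i-2$ of them.

Hence $|F|\le(n-i)+(i-2)=n-2$, and $F$ is not a spanning tree. ∎

**Note.** The obstructing edges have weight exactly zero. For $1\le T<\prod_iA_i$, this schedule therefore has no $(k,T)$-PE spanning tree at any positive excitation level.

### 4.1 Bounds for evasive colourings

We give three constructions, one for each theorem of Section 5.

**Lemma 3.** *If $k\ge q^2+2q$, there is a $(k-q^2)^{q-1}$-evasive $q$-colouring.*

**Proof.** We may assume $q\ge2$. Put $B=k-q^2\ge2q$. Define an auxiliary $q$-colouring $\sigma$ of period $qk$ as follows. A period has $q$ stretches of length $k$. Stretch $c$ consists of a long run of colour $c$, of length $B$, followed by short runs of the colours $1,\dots,q$, each of length $q$.

The short runs of a colour recur with gaps $k-q\le k-2$. Its long runs recur with gaps $qk-B\le(k-2)q$. Apply (F2) to the short runs when $1\le T\le q$, and to the long runs when $q\le T\le B$. For every $T\in[1,B]$, each interval of length $kT$ then contains a run of length $T$ of each colour of $\sigma$.

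For $\ell=0,\dots,q-2$, let *level $\ell$* forbid the colour $\sigma(t/B^\ell)$ at time $t$. At most $q-1$ colours are forbidden in any slot, so we can give each slot a colour that is not forbidden. Level $\ell$ supplies the required holes for $B^\ell\le T\le B^{\ell+1}$. ∎

**Lemma 4.** *There is a constant $c_k>0$ such that, for every $q\ge1$, some $q$-colouring is $A$-evasive with*
$$A\ge c_k\left(\frac q{1+\ln q}\right)^\gamma.$$

**Proof.** Put $\kappa=k-2$ and $\rho=2/\theta=\theta^{-\gamma}$. Let $C_0=[0,\kappa]$. Form $C_{j+1}$ by placing a copy of $C_j$ at each end of $[0,\kappa\rho^{j+1}]$. The gap between the copies has length $\kappa\rho^{j+1}(1-\theta)=\rho^{j+1}$.

For an integer $L\ge1$, repeat $C_{L-1}$ with period $P=\lfloor\kappa\rho^L\rfloor$, and call the resulting set $C$. Consecutive copies are separated by $P-\kappa\rho^{L-1}\ge\rho^L$.

Let $\rho^j\le T\le\rho^{j+1}$ with $0\le j<L$. Then $C$ is covered by intervals of length $\kappa\rho^j\le(k-2)T$, separated by gaps of length at least $T$. By (F2), applied to these gaps, every interval of length $kT$ contains an interval of length $T$ that avoids $C$. The same holds for every translate of $C$.

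We now use the standard argument of covering by random translates. A translate of $C$ by a uniform element of $[0,P)$ contains a given slot with probability
$$\frac{2^{L-1}(\kappa-1)}P\ge\frac{\theta^{L+1}}2\ge\frac1{4u},\qquad u=\theta^{-L}.$$
There are $P\le\kappa u^\gamma$ slots modulo the period. By the union bound, we can choose $q$ translates such that every slot lies in one of them, provided that
$$q>4u(\ln\kappa+\gamma\ln u). \tag{6}$$
Colour each slot by a translate that contains it. This colouring is $\lfloor u^\gamma\rfloor$-evasive.

Condition (6) holds whenever $u\le U$, where $U=q/[4(\ln\kappa+\gamma)(1+\ln q)]$. If $U\ge2$, choose $L\ge1$ maximal with $u\le U$. Then $u\ge U/2$, so $\lfloor u^\gamma\rfloor\ge\frac12(U/2)^\gamma$. If $U<2$, the choice $A=1$ satisfies the same lower bound. ∎

**Lemma 5.** *For every $q\ge1$, some $q$-colouring is $A$-evasive with*
$$\ln A\ge\frac k{384}\ln\left(1+\frac{q-1}h\right).$$

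**Proof.** We may assume $q\ge2$. Using the colours cyclically, in runs of length $k-2$, gives by (F2) an $A_0$-evasive colouring with
$$A_0=(q-1)(k-2)\ge\max\{q,k-2\}. \tag{7}$$
Since $h>1$, this proves the lemma for $k\le384$.

For larger $k$, let $a\ge4$ be the largest integer with $6a2^a\le k$, and put $B=2^a$. Then
$$6aB\le k\le15aB,\qquad 3a\le B,\qquad B\le h. \tag{8}$$
The last inequality follows from $\ln k\le\ln(15a2^a)\le6a\le k/B$.

**An auxiliary colouring.** Divide the line into frames of length $aB$, each consisting of $a$ segments of length $B$. For $s=1,\dots,a$, cut the $s$-th segment of every frame into runs of length $2^s$. For each $s$, colour these runs cyclically with $1,\dots,B$ in order of time. Call the result $\sigma$.

Any $2^s$ consecutive frames contain a run of length $2^s$ of every colour. Given $T\in[1,B]$, choose $s\in\{1,\dots,a\}$ with $2^{s-1}\le T\le2^s$. An interval of length $3aBT\ge(2^s+1)aB$ contains $2^s$ whole frames. It therefore contains a run of length $T$ of every colour of $\sigma$.

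**Forbidding colours.** Put $L=\lfloor(B/3)\ln(1+q/B)\rfloor$. We define levels $\ell=L-1,\dots,0$ in this order. Level $\ell$ will forbid a set of colours that is constant on blocks of length $B^\ell$.

On each block of length $B^{\ell+3}$, the colours forbidden by levels $\ell+3$ and higher do not change. On such a block, divide all $q$ colours into $B$ possibly empty groups. Do this so that the colours not forbidden by those levels are spread as evenly as possible. At time $t$, level $\ell$ forbids group number $\sigma(t/B^\ell)$.

Let $B^\ell\le T\le B^{\ell+1}$. By (8), we have $3aBT\le B^{\ell+3}$ and $kT\ge6aBT$. So (F1) shows that every interval of length $kT$ has a piece of length $3aBT$ inside one of these blocks. Within that piece, each group is forbidden throughout some interval of length $T$. Any colouring that avoids the forbidden colours is thus $B^L$-evasive.

**Some colour remains.** Fix $t$. Let $\nu_\ell$ be $B$ plus the number of colours not forbidden at $t$ by any level $\ell$ or higher. Thus $\nu_\ell=B+q$ for $\ell\ge L$. The even division gives
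$$\nu_\ell\ge\nu_{\ell+1}-\left\lceil\frac{\nu_{\ell+3}-B}B\right\rceil\ge\nu_{\ell+1}-\frac{\nu_{\ell+3}}B.$$
Downward induction yields $\nu_\ell\ge(1-2/B)\nu_{\ell+1}$. Indeed, since $B\ge16$, this inequality at the two preceding levels gives $\nu_{\ell+3}\le(8/7)^2\nu_{\ell+1}\le2\nu_{\ell+1}$. As $1-2/B>e^{-3/B}$, the choice of $L$ ensures that $\nu_0>B$. So every slot has an available colour.

Take the better of the two colourings, with $A=\max\{A_0,B^L\}$. Since $A_0\ge B$, (8) gives
$$\ln A\ge\frac{L+1}2\ln B\ge\frac{B\ln B}6\ln\left(1+\frac qB\right)\ge\frac{k\ln2}{90}\ln\left(1+\frac qh\right).$$
This is stronger than the required bound. ∎

## 5. Persistence Analysis

We first fix the graph and let the number of windows grow.

**Theorem 1.** *Let $\mathcal G$ be connected, with $r$ cycle edges and maximum degree $\Delta$, and let $k\ge4$. Then*

1. *$T^*(\mathcal G,k)\le k^r$;*
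2. *$T^*(\mathcal G,k)\ge(k-\Delta^2)^r$ whenever $k\ge\Delta^2+2\Delta$.*

*In particular, $T^*(\mathcal G,k)/k^r\to1$ as $k\to\infty$.*

**Proof.** Fix a jointly connected schedule. We prove the following claim by induction on $s\ge0$. If $|I|=k^{s+1}$ and $|E_I|\le n-1+s$, then some spanning tree is $(k,T)$-PE on a subinterval of $I$, with $T\in\{1,k,\dots,k^s\}$.

If $E_J=E_I$ for every $J\subseteq I$ of length $k^s$, any spanning tree in $E_I$ will do. Otherwise some such $J$ has $|E_J|\le n-2+s$. Since $E_J$ connects $V$, this forces $s\ge1$, and the induction hypothesis applies to $J$. Taking $s=r$ proves part 1.

Part 2 follows from Lemmas 2 and 3, because $q_i\le\Delta$ and $\sum_i(q_i-1)=r$. ∎

When $k$ is fixed and the graph has many spanning trees, their number takes over from $r$.

**Theorem 2.** *For each $k\ge4$ there is a constant $K_k$ such that every connected graph $\mathcal G$, with $n$ nodes and $\tau$ spanning trees, satisfies*
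$$\gamma\ln\tau-K_k\sqrt{n\ln\tau}\ \le\ \ln T^*(\mathcal G,k)\ \le\ \gamma\ln(25\tau),$$
*where $\gamma=1+\ln2/\ln\frac{k-2}{k-3}$. In particular, for fixed $k$, we have $T^*=\tau^{\gamma+o(1)}$ along any sequence of graphs with $\tau^{1/n}\to\infty$.*

**Proof.**

**Lower bound.** If $\ln\tau\le n$, the bound is trivial once $K_k\ge\gamma$. So assume $n<\ln\tau$. Use (1) and (2) with $\varepsilon=\sqrt{n/\ln\tau}$ to get
$$\sum_i\ln q_i\ge\ln\tau-3\sqrt{n\ln\tau}.$$
The inequality $\ln(1+y)\le\sqrt y$, Cauchy–Schwarz and (1) give
$$\sum_i\ln(1+\ln q_i)\le\sqrt{n\ln\tau}.$$
Lemmas 2 and 4 now give the bound with $K_k=4\gamma+|\ln c_k|$.

**Upper bound.** Let $N$ be a positive integer. Suppose that a jointly connected schedule has no $(k,T)$-PE spanning tree with $T\in[1,N]$. To each integer $j\in[N,2N)$, assign a spanning tree contained in $E_{[j,j+1]}$. Put $d=1-1/\gamma$, so that $0<d<1$ and $2(\theta/2)^d=1$.

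Let $S$ be any nonempty set of integers that are assigned the same tree, and let $u=\max S-\min S+1$ be its span. We claim that
$$|S|\le24u^d-12. \tag{9}$$
We use induction on $|S|$. If $u^{1-d}\le12$, then $|S|\le u\le12u^d\le24u^d-12$. This includes the case $|S|=1$.

Otherwise, let $g$ be the largest difference between consecutive elements of $S$. Every window of length $g+1$ inside $[\min S-g,\ \max S+1+g]$ contains a slot $[j,j+1]$ with $j\in S$. The common tree is therefore PE on this interval with window $g+1\le N$. The interval lies in $[0,\infty)$ and has length $u+2g$. By assumption $u+2g<k(g+1)$, which implies $g>u/(k-2)-2$.

Split $S$ at a largest difference. The spans $u_1,u_2$ of the two parts satisfy $u_1+u_2=u-g+1\le\theta u+3$. By concavity,
$$u_1^d+u_2^d\le2\left(\frac{\theta u+3}2\right)^d=\left(u+\frac3\theta\right)^d\le u^d+6u^{d-1}\le u^d+\frac12.$$
Adding (9) for the two parts proves (9) for $S$.

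Summing over all trees gives $N<24\tau N^d$, that is, $N<(24\tau)^\gamma$. Hence $T^*\le\lceil(24\tau)^\gamma\rceil\le(25\tau)^\gamma$. ∎

Our last theorem needs no relation between $k$ and the graph.

**Theorem 3.** *Let $\mathcal G$ be connected and let $k\ge4$. For any maximum adjacency ordering, define*
$$\Phi=k\sum_{i=2}^n\ln\left(1+(q_i-1)\frac{\ln k}k\right).$$
*Then*
$$\frac{\Phi}{384}\le\ln T^*(\mathcal G,k)\le72\,\Phi.$$

**Note.** The quantity $\Phi$ is computed by one greedy scan of the graph. We have not optimized the constants.

**Proof.** The lower bound follows from Lemmas 2 and 5. For the upper bound, fix a jointly connected schedule. The main step is the following claim.

*Claim. Suppose that $|I|\ge k^4$ and that no spanning tree is $(k,T)$-PE on a subinterval of $I$ for any $T\ge1$. Then some interval $J\subseteq I$ of length $\delta=|I|/k^4$ satisfies*
$$Z_h(E_J)\le\left(1-\frac1{8h}\right)Z_h(E_I).$$

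Choose a random forest $F\subseteq E_I$ with probability proportional to $h^{-|F|}$. We must find $J$ with $\Pr(F\not\subseteq E_J)\ge1/(8h)$.

**A cut in every cell.** Put $L=\lceil\ln k\rceil\le k/2$. For each level $s=0,\dots,L-1$, divide $I$ into $9^s$ equal *cells*. Since $9^{L-1}\le k^{2.2}$, every cell $Q$ satisfies $|Q|/k\ge2\delta\ge1$.

The edges that are $(k,|Q|/k)$-PE on $Q$ do not connect $V$, so some cut contains none of them. Let $C_Q$ be the set of edges of $E_I$ in this cut. It is nonempty because $E_I$ connects $V$. Each $e\in C_Q$ has a window $J_{Q,e}\subseteq Q$, of length $|Q|/k$, in which it is not excited. It is then not excited in any subinterval of $J_{Q,e}$.

Adding an edge of $C_Q$ to a forest that misses $C_Q$ gives a forest. Different choices of forest and edge give different results. Thus $\Pr(F\cap C_Q\ne\emptyset)\ge(|C_Q|/h)\Pr(F\cap C_Q=\emptyset)$, and so
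$$\Pr(F\cap C_Q\ne\emptyset)\ge\frac{|C_Q|}{|C_Q|+h}. \tag{10}$$

**Some cut is small.** Suppose that $|C_Q|\le h$ for some $Q$. By (10), some $e\in C_Q$ belongs to $F$ with probability at least $1/(2h)$. Any subinterval of $J_{Q,e}$ of length $\delta$ proves the claim.

**All cuts are large.** Otherwise, call $Q$ *hit* if $F$ meets $C_Q$. By (10), each cell is hit with probability at least $1/2$.

For a hit cell $Q$, choose $e\in F\cap C_Q$ and let $R_Q$ be the first half of $J_{Q,e}$. Then $|R_Q|=|Q|/(2k)\ge\delta$. Every $t\in R_Q$ satisfies
$$[t,t+\delta]\subseteq I,\qquad F\not\subseteq E_{[t,t+\delta]}. \tag{11}$$
Let $X_F$ be the union of these intervals $R_Q$.

A given $R_Q$ overlaps at most $9^j/(2k)+2$ cells that are $j$ levels finer than $Q$. Each hit cell $Q'$ among them has $|R_{Q'}|=9^{-j}|R_Q|$. The fraction of $R_Q$ covered by intervals from finer levels is therefore at most
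$$\sum_{j=1}^{L-1}\left(\frac1{2k}+2\cdot9^{-j}\right)\le\frac L{2k}+\frac14\le\frac12.$$
The uncovered parts of the different $R_Q$ are disjoint up to endpoints. Hence
$$|X_F|\ge\sum_{Q\text{ hit}}\frac{|Q|}{4k},\qquad \mathbb E|X_F|\ge\frac{L|I|}{8k}\ge\frac{|I|}{8h}.$$
So some $t\in I$ belongs to $X_F$ with probability at least $1/(8h)$. By (11), the interval $J=[t,t+\delta]$ proves the claim.

**Iteration.** Let $M$ be a positive integer, and suppose that no spanning tree is $(k,T)$-PE with $T\in[1,k^{4M}]$. Apply the claim $M$ times, starting from an interval of length $k^{4M}$. We reach an interval $J$ of length one. Since $E_J$ contains a spanning tree,
$$\left(1+\frac1h\right)^{n-1}\le Z_h(E_J)\le e^{-M/(8h)}Z_h(E).$$
By (3), this forces $M/(8h)\le2\Phi/k$, that is, $M\le16\Phi/\ln k$. Taking the next larger integer for $M$ gives
$$\ln T^*\le64\Phi+4\ln k.$$
If $\mathcal G$ has a cycle, some $q_i\ge2$. Then $\Phi\ge k\ln(1+1/h)\ge\frac12\ln k$, and $\ln T^*\le72\Phi$ follows. If $\mathcal G$ is a tree, then $\Phi=0$ and $T^*=1$ by Theorem 1. ∎

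### 5.1 Consequences for consensus in switching topologies

**Corollary 1.** *Consider schedules in which each slot carries a single spanning tree with unit weights.*

1. *If $\mathcal G$ has a cycle, there is such a schedule for which no spanning tree is PE on a half-line, with any window and any positive excitation level.*
2. *On the complete graph $K_n$, there is such a schedule for which every $(4,T)$-PE spanning tree with $T\ge1$, at any positive excitation level, has $T\ge n^{(2-o(1))n}$. Yet the disagreement in (4), with $\hat x=x$, decays at rate at least $n^{-2}$.*

**Proof.** For part 1, run cyclically through all spanning trees, making the $j$-th visit last $j$ time units. There are at least two trees. So every tree has an edge whose weight vanishes on arbitrarily long intervals.

For part 2, apply Lemmas 2 and 4 with $\mu=1/2$, $k=4$ and $q_i=i-1$. Since $\gamma=2$, we have $\prod_iA_i\ge n^{(2-o(1))n}$, and the note after Lemma 2 gives the first assertion.

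Let $y$ be $x$ minus its average. Apply Cauchy–Schwarz along the path, in the current tree, between the largest and smallest entries of $y$. This gives
$$\|y\|^2\le n\left(\max_jy_j-\min_jy_j\right)^2\le n^2\,y^\top\mathcal L(t)y.$$
Hence $\frac d{dt}\|y\|^2\le-2n^{-2}\|y\|^2$. ∎

**Note.** The proof of Corollary 1 in Arun Kumar et al. (2017) passes from a finite progression to a theorem that assumes persistence for all time. Part 1 shows that this step is not valid in general. Part 2 and (5) show that restricting it to a finite horizon is very costly. A spanning tree that persists for only four windows may give a rate of at most $n^{-(2-o(1))n}$, while the true rate is at least $n^{-2}$.

This is a limitation of the reduction to a single tree. Jointly connected networks are known by other arguments to be robust to bounded and vanishing disturbances (Shi and Johansson, 2011), and triggering errors are of this kind.

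## 6. Examples

Take three agents on a triangle. Let $v_2$ stay linked to $v_1$, and let $v_3$ alternate between $v_1$ and $v_2$ every $k-2$ time units. Lemma 2, (7) and Theorem 1 give $k-2\le T^*(K_3,k)\le k$.

For four agents on $K_4$, we have $r=3$, $\tau=16$ and $(q_2,q_3,q_4)=(1,2,3)$. Use (7) at $v_3$ and Lemma 3 at $v_4$. For $k\ge15$ this gives
$$(k-2)(k-9)^2\le T^*(K_4,k)\le k^3.$$
At $k=100$ the optimal window lies between $811{,}538$ and $10^6$. By comparison, colouring by spanning trees and seeking an approximate progression gives a bound of order $k^{15}$.

For $K_n$ with $n\ge3$, we have $\Phi=k\sum_{j=0}^{n-2}\ln(1+j/h)$. By concavity, the $j$-th logarithm lies between $(j/n)\ln(1+n/h)$ and $\ln(1+n/h)$. Theorem 3 therefore gives, uniformly in $n\ge3$ and $k\ge4$,
$$\ln T^*(K_n,k)=\Theta\left(nk\ln\left(1+\frac{n\ln k}k\right)\right).$$
The three theorems give the following values.

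| Regime | $T^*(K_n,k)$ |
|---|---|
| $k\ge4$ fixed, $n\to\infty$ | $n^{(\gamma+o(1))n}$ |
| $k=n\to\infty$ | $\exp\big(\Theta(n^2\ln\ln n)\big)$ |
| $n$ fixed, $k\to\infty$ | $(1-o(1))\,k^{(n-1)(n-2)/2}$ |

## 7. Conclusions

In an undirected network, joint connectivity forces some spanning tree to persist for any prescribed finite number $k$ of windows. For a fixed graph and large $k$, each cycle edge multiplies the necessary window by asymptotically $k$. For fixed $k\ge4$ and $\tau^{1/n}\to\infty$, the window is $\tau^{\gamma+o(1)}$. A single formula gives its logarithm up to absolute constants for all $k\ge4$. The sharp constant in the intermediate range, and the corresponding question for rooted trees in directed networks, remain open.
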